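\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Ob}{\overline{\mathcal{O}}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ab}{\overline{\mathcal{A}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\ZERO}{\mathbf{0}}
\newcommand{\pdeg}{\deg_\partial}

\title{On the characterization of $\pi$-flatness for linear time-varying
differential-delay systems:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
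A theorem of Antritter, Cazaurang, L\'evine and Middeke states that, for a
linear differential-delay system of full row rank with meromorphic
coefficients, $\pi$-flatness, freeness of the extended system module and
hyper-regularity of the system matrix are equivalent. We show that one
implication is false over their signal space. We then prove the equivalence, by
a short argument without matrix normal forms, over every signal space for which
it is valid. These are the spaces in which each scalar homogeneous equation of
positive differential order has a non-zero solution. An explicit enlargement of
the original space is one of them.
\end{abstract}

\section{Introduction}

This note is about linear systems
\begin{equation}\label{sys}
Ax=Bu,\qquad\text{that is,}\qquad F\xi=0
\quad\text{with}\quad F=(A,-B),\quad \xi=\binom{x}{u}.
\end{equation}
Here $x$ has $n$ components, $u$ has $m\geq1$ components, and the rows of $F$ are
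left linearly independent. The entries of $F$ lie in the ring
$\Op=K[\delta,\partial]$ generated by
\begin{itemize}
\item the field $K$ of real meromorphic functions on $\RR$,
\item the delay $\delta f(t)=f(t-\tau)$, where $\tau>0$ is fixed,
\item the derivative $\partial=d/dt$.
\end{itemize}
Inverting the non-zero polynomials in $\delta$ gives the ring
$\Ob=K(\delta)[\partial]$.

The main theorem of Antritter, Cazaurang, L\'evine and Middeke
\cite[Thm.~1]{ACLM} asserts the equivalence of three properties: (i) the system
is $\pi$-flat, (ii) its module over $\Ob$ is free, (iii) $F$ is hyper-regular.
The last two are algebraic. The first concerns the solutions of \eqref{sys} in
the space $\Sig$ of piecewise smooth signals that vanish in the remote past. Our
purpose is to simplify the proof, but the statement first needs a correction.

\begin{ex}\label{ex:intro}
Consider
\begin{equation}\label{cex}
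\dot x_1(t)=u(t),\qquad x_2(t)=\dot x_2(t-\tau).
\end{equation}
If $x_2$ vanishes for $t<t_0$, it vanishes for $t<t_0+\tau$, and by induction
everywhere. The solutions in $\Sig$ are therefore $(x_1,x_2,u)=(y,0,\dot y)$, and
$y=x_1$ is a flat output. Yet $x_2$ is a non-zero torsion element of the module
over $\Ob$, because $1-\partial\delta$ is not a unit of that ring.
\end{ex}

So, \emph{as printed, the theorem is false}: over $\Sig$, (i) implies neither
(ii) nor (iii). We prove all its other implications as stated, and we prove the
missing ones under the weakest possible assumption on the signals.

We recall the background. Fliess \cite{Fliess} identified the controllability of
a linear differential system with the freeness of its module, and Mounier
\cite{Mounier} introduced $\pi$-freeness for time-invariant delay systems. The
link between bases, flat outputs and injective parameterizations over Ore
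algebras is developed in \cite{CQR,QR}. Hyper-regularity comes from
\cite{Levine}. It was applied to time-varying delay systems in \cite{MCL}, where
$\pi$-flatness is defined through the module. The standard way to pass from
trajectories to modules is the duality of Oberst \cite{Oberst}, which requires
the signal space to be an injective cogenerator. For time-varying systems without
delay, Zerz \cite{Zerz} established this for piecewise smooth signals. Her work,
like \cite{MCL,ACLM} and the recent controllability criterion of Bock
\cite{Bock}, uses the Smith--Jacobson (or Teichm\"uller--Nakayama) normal form.

The contributions of this note are (1) a proof of the equivalence, and of its
analogue for $\pi$-$0$-flatness, over every signal space in which scalar
homogeneous equations of positive order in $\partial$ have non-zero solutions,
(2) the necessity of this condition, (3) a concrete space containing $\Sig$ that
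satisfies it, and (4) a characterization of $\pi$-flatness over $\Sig$ itself.

The idea of the proof is to stack the system matrix $F$ on the output matrix $P$
and to ask whether the resulting square matrix is invertible. Properties (ii) and
(iii) say that it is, for some $P$. Property (i) makes it injective on signals,
and one short lemma leads from injective to invertible. No normal form, row or
column reduction, splitting lemma or injective module is needed. Both ingredients
are classical. For completion to an invertible matrix as a test of freeness, see
\cite[Ch.~I, \S4]{LamSerre}, and see \cite{FKFR} for its use in flatness. The
lemma combines Malgrange's view of solutions as homomorphisms \cite{Malgrange}
with the usual test of a cogenerator on simple modules \cite[\S19]{LamLect}.

Section~\ref{sec:op} fixes the operators and signals, and Section~\ref{sec:mat}
proves the lemma. The theorem and its consequences are in Section~\ref{sec:sys},
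followed by examples in Section~\ref{sec:ex}. The Appendix checks the condition
for the concrete space; the proof of the theorem does not depend on it.

\section{Operators \& Signals}\label{sec:op}

\subsection{Facts on Ore polynomials}

Products in $\Op$ obey $\delta c(t)=c(t-\tau)\delta$, $\partial c=c\partial+\dot c$
for $c\in K$, and $\partial\delta=\delta\partial$. Put
$\Sigma=K[\delta]\setminus\{0\}$. Since $\Ob$ is a ring of Ore polynomials in
$\partial$ over the skew field of fractions $K(\delta)$ of $K[\delta]$, the
following standard facts hold \cite[Sec.~1.2 and 2.1]{MR}.
\begin{itemize}
\item[(O1)] The degree $\pdeg$ is additive on products, the units of $\Ob$ are
its elements of degree $0$, and every left ideal of $\Ob$ is principal.
\item[(O2)] Finitely many elements of $\Ob$ can be written $\pi^{-1}b_i$ with
$b_i\in\Op$ and a common $\pi\in\Sigma$.
\item[(O3)] $\Ob$ embeds in a skew field. Hence an invertible matrix over $\Ob$
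is square, and $VU=\ID$ implies $UV=\ID$ for square matrices.
\end{itemize}

\subsection{Signal spaces}

\begin{defn}\label{def:rich}
A \emph{signal space} is a left $\Ob$-module $\W$. We call it \emph{rich} if, for
every $a\in\Op$ with $\pdeg a\geq1$, there is a non-zero $f\in\W$ with $af=0$.
\end{defn}

By (O1) and (O2), every non-unit of $\Ob$ then annihilates a non-zero signal. The
direct sum of the modules $\Ob/\Ob a$, over all $a$ as in the definition, is
rich: take for $f$ the class of $1$ in the summand indexed by $a$.

We turn to spaces of functions. Let $\Ac$ consist of the real functions on $\RR$
that are smooth outside a locally finite set, depending on the function.
Derivatives are taken piecewise. Functions that agree outside a locally finite
set are identified, as is needed for $K$ to act (compare \cite{Zerz,Bock}). Then
$\Ac$ is an $\Op$-module, and the space of \cite{ACLM} is
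\[
\Sig=\{f\in\Ac \mid f \text{ vanishes on } ]-\infty,t_0[ \text{ for some } t_0\}.
\]
If $b\in\Op$ and $f$ vanishes before $t_0$, then $b\delta f$ vanishes before
$t_0+\tau$. Hence $1-b\delta$ is bijective on $\Sig$, with inverse
\begin{equation}\label{neumann}
f\longmapsto\sum_{j\geq0}(b\delta)^jf,
\end{equation}
a sum that is finite on each bounded interval. Every $\pi\in\Sigma$ has the form
$c\,\delta^k(1-b\delta)$ with $c\in K\setminus\{0\}$, so it is bijective on
$\Sig$, and $\Sig$ is a signal space. But $1-\partial\delta$ is bijective as well,
so \emph{$\Sig$ is not rich}.

To obtain a rich space, we drop the condition on the past and allow the
denominators $\pi$ formally. Let
$\Ab=\Ob\otimes_{\Op}\Ac$ be the module of fractions $\pi^{-1}f$, with
$\pi\in\Sigma$ and $f\in\Ac$. As for any module of fractions
\cite[Sec.~2.1]{MR}, a function $f$ becomes zero in $\Ab$ if and only if
$\pi f=0$ for some $\pi\in\Sigma$. In particular, $\Sig$ embeds in $\Ab$.

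\begin{prop}\label{prop:rich}
The signal space $\Ab$ is rich.
\end{prop}

The proof, by the method of steps, is given in the Appendix.

\section{Matrices \& Unimodularity}\label{sec:mat}

A square matrix is \emph{unimodular} if it has an inverse over $\Ob$.

\begin{defn}[Hyper-regularity \cite{Levine,ACLM}]
A matrix $M\in\Op^{p\times q}$ is \emph{hyper-regular} if, for some unimodular
$S$ and $T$, the product $SMT$ equals $(\ID_p,\ZERO)$ when $p<q$, or
$\binom{\ID_q}{\ZERO}$ when $p\geq q$.
\end{defn}

\begin{lem}\label{lem}
Let $\W$ be a rich signal space. If $U\in\Ob^{q\times q}$ is injective on $\W^q$,
then $U$ is unimodular.
\end{lem}

\begin{proof}
Suppose that the rows of $U$ do not generate $\Ob^{1\times q}$. This module is
finitely generated, so they lie in a maximal submodule $N$. The quotient by $N$
is simple, hence cyclic, hence isomorphic to $\Ob/\Ob a$ for a non-unit $a$, by
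(O1). Choose $f\neq0$ in $\W$ with $af=0$. The homomorphism
\[
h\colon\ \Ob^{1\times q}\longrightarrow \Ob^{1\times q}/N\cong\Ob/\Ob a
\xrightarrow{\ 1\mapsto f\ }\W
\]
is non-zero and vanishes on the rows of $U$. Its values on the $q$ unit vectors
thus form a column $\xi\neq0$ with $U\xi=0$, a contradiction. So the rows of $U$
generate $\Ob^{1\times q}$, which means that $VU=\ID_q$ for some $V$. Now apply
(O3).
\end{proof}

\section{Systems}\label{sec:sys}

\subsection{The framework}

Throughout, $F\in\Op^{n\times(n+m)}$ has left linearly independent rows. By (O2),
they remain independent over $\Ob$. The \emph{behavior} in a signal space $\W$
and the \emph{extended system module} are
\[
\ker_\W F=\{\xi\in\W^{n+m}\mid F\xi=0\},
\qquad
\Mb=\Ob^{1\times(n+m)}\big/\,\Ob^{1\times n}F.
\]

\subsection{$\pi$-flatness}

\begin{defn}[$\pi$-flatness]
System \eqref{sys} is \emph{$\pi$-flat over $\W$} if there are
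$P\in\Ob^{m\times(n+m)}$ and $Q\in\Ob^{(n+m)\times m}$ with
\begin{equation}\label{flat}
Q\,\W^m=\ker_\W F\qquad\text{and}\qquad PQ=\ID_m.
\end{equation}
Then $y=P\xi$ is a \emph{$\pi$-flat output}.
\end{defn}

The polynomial $\pi$ is a common left denominator of $P$ and $Q$, which exists by
(O2). For $\W=\Sig$, this is \cite[Def.~2]{ACLM}.

\begin{thm}\label{thm}
Let $\W$ be a signal space and let $F\in\Op^{n\times(n+m)}$ have full left row
rank. Consider the properties:
\begin{itemize}
\item[(i)] the system $F\xi=0$ is $\pi$-flat over $\W$;
\item[(ii)] the module $\Mb$ is free;
\item[(iii)] the matrix $F$ is hyper-regular.
\end{itemize}
Then (ii) and (iii) are equivalent, and they imply (i). If $\W$ is rich, all
three are equivalent.
\end{thm}

\begin{proof}
We compare each property with
\begin{itemize}
\item[($*$)] $U=\dbinom{F}{P}$ is unimodular for some $P\in\Ob^{m\times(n+m)}$.
\end{itemize}

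\emph{(ii)$\Leftrightarrow$($*$).} If $\Mb$ is free, it has a finite basis, which
we lift to the rows of a matrix $P$. The rows of $F$ and $P$ generate
$\Ob^{1\times(n+m)}$. They are independent: if $vF+wP=0$, then passing to $\Mb$
gives $w=0$, and then $v=0$. So $U$ is invertible, and $P$ has $m$ rows by (O3).
Conversely, if the rows of $U$ form a basis, those of $P$ give a basis of $\Mb$.

\emph{(iii)$\Leftrightarrow$($*$).} If $SFT=(\ID_n,\ZERO)$, take
$P=(\ZERO,\ID_m)T^{-1}$. Then $UT=\operatorname{diag}(S^{-1},\ID_m)$, so $U$ is
unimodular. Conversely, $FU^{-1}=(\ID_n,\ZERO)$.

\emph{($*$)$\Rightarrow$(i).} Let $Q$ consist of the last $m$ columns of $U^{-1}$,
so that $PQ=\ID_m$. The equation $F\xi=0$ says that $U\xi=\binom{0}{y}$ for some
$y\in\W^m$, that is, $\xi=Qy$.

\emph{(i)$\Rightarrow$($*$) for rich $\W$.} Take $P$ and $Q$ from \eqref{flat} and
let $U\xi=0$. From $F\xi=0$ we get $\xi=Qy$, and then $y=PQy=P\xi=0$. So $U$ is
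injective on $\W^{n+m}$, and it is unimodular by Lemma~\ref{lem}.
\end{proof}

In \cite[Rem.~4]{ACLM}, $\pi$-flatness is regarded as independent of the signal
space. If this independence is made part of the definition, or if $\Sig$ is
enlarged to $\Ab$, the equivalence holds with no further assumption on the
system.

\begin{cor}\label{cor:all}
For $F$ of full left row rank, (ii) and (iii) are equivalent to $\pi$-flatness
over every signal space, and also to $\pi$-flatness over $\Ab$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm}. For the first claim use the rich space
$\bigoplus_a\Ob/\Ob a$, and for the second use Proposition~\ref{prop:rich}.
\end{proof}

The hypothesis on $\W$ in Theorem~\ref{thm} cannot be weakened.

\begin{prop}\label{prop:sharp}
If $\W$ is not rich, for instance if $\W=\Sig$, then some system of full left row
rank satisfies (i) but neither (ii) nor (iii).
\end{prop}

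\begin{proof}
Let $a\in\Op$ be injective on $\W$ with $\pdeg a\geq1$, and put
\[
F=\begin{pmatrix}\partial&0&-1\\0&a&0\end{pmatrix},\qquad
P=\begin{pmatrix}1&0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1\\0\\\partial\end{pmatrix}.
\]
The rows of $F$ are independent and \eqref{flat} holds. If ($*$) held, $F$ would
have a right inverse $E$ over $\Ob$. Then $aE_{2,2}=1$, contrary to (O1).
\end{proof}

For $\W=\Sig$ and $a=1-\partial\delta$, this is Example~\ref{ex:intro}. What
remains true over $\Sig$ is the equivalence up to a change of equations.

\begin{prop}\label{prop:S}
Let $\W$ be any signal space, for instance $\Sig$. System \eqref{sys} is
$\pi$-flat over $\W$ if and only if $\ker_\W F=\ker_\W F_0$ for some
hyper-regular $F_0\in\Op^{n\times(n+m)}$.
\end{prop}

\begin{proof}
Sufficiency is Theorem~\ref{thm} applied to $F_0$. Conversely, assume
\eqref{flat} and let $N=\{v\in\Ob^{1\times(n+m)}\mid vQ=0\}$. As $PQ=\ID_m$, the
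rows of $P$ are independent and $\Ob^{1\times(n+m)}=N\oplus\Ob^{1\times m}P$.
Over a principal left ideal domain, submodules of free left modules of finite
rank are free of finite rank. So $N$ has a finite basis, which by (O2) we may
take as the rows of a matrix $F_0$ over $\Op$. Then $U_0=\binom{F_0}{P}$ is
invertible, so $F_0$ has $n$ rows, satisfies ($*$) and is hyper-regular. Since
$U_0Q=\binom{\ZERO}{\ID_m}$, the step ($*$)$\Rightarrow$(i) above gives
$\ker_\W F_0=Q\,\W^m=\ker_\W F$.
\end{proof}

\subsection{$\pi$-0-flatness}

System \eqref{sys} is \emph{$\pi$-$0$-flat over $\W$} if \eqref{flat} holds with
$P=(P_1,\ZERO)$ and $P_1\in\Ob^{m\times n}$, so that the output does not involve
$u$.

Let $n>m$ and let $B$ be hyper-regular, say $SBT=\binom{\ID_m}{\ZERO}$. We
eliminate the input as in \cite{MCL,ACLM}. The unimodular matrix
$M=\operatorname{diag}(T,\ID_{n-m})S$ gives
\begin{equation}\label{elim}
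MF=\begin{pmatrix}R&-\ID_m\\ \kappa^{-1}G&\ZERO\end{pmatrix},
\qquad R\in\Ob^{m\times n},\quad G\in\Op^{(n-m)\times n},\quad\kappa\in\Sigma.
\end{equation}
The corrected form of \cite[Thm.~2]{ACLM} follows.

\begin{cor}\label{cor:0}
Let $F$ have full left row rank, with $B$ hyper-regular and $n>m$. The module
$\Ob^{1\times n}/\Ob^{1\times(n-m)}G$ is free if and only if $G$ is
hyper-regular. These properties imply $\pi$-$0$-flatness over every signal space,
and they are equivalent to it over a rich one.
\end{cor}

\begin{proof}
By \eqref{elim}, $G$ has independent rows, and $\ker_\W F$ consists of the
vectors $\binom{x}{Rx}$ with $Gx=0$. If $P_1,Q_1$ satisfy \eqref{flat} for $G$,
then $(P_1,\ZERO)$ and $\binom{Q_1}{RQ_1}$ satisfy it for $F$. If $(P_1,\ZERO)$
and $\binom{Q_1}{Q_2}$ satisfy it for $F$, then projecting on $x$ shows that
$P_1,Q_1$ satisfy it for $G$. So \eqref{sys} is $\pi$-$0$-flat exactly when
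$Gx=0$ is $\pi$-flat. Apply Theorem~\ref{thm} to $G$.
\end{proof}

If $B$ is hyper-regular and $n=m$, there is no matrix $G$, and $y=x$ is always a
$\pi$-$0$-flat output.

\section{Examples}\label{sec:ex}

\subsection{A $\pi$-flat output by inspection}

The running example of \cite{ACLM} is
$\dot x_1=\alpha(\delta-\delta^2)x_2$, $\dot x_2=\delta u$, with
$\alpha\in K\setminus\{0\}$. For the output $y=x_1$ we have
\[
\binom{P}{F}=
\begin{pmatrix}
1&0&0\\ \partial&-\alpha(\delta-\delta^2)&0\\ 0&\partial&-\delta
\end{pmatrix}.
\]
This matrix is triangular with units of $\Ob$ on the diagonal. So ($*$) holds,
and $x_1$ is a $\pi$-$0$-flat output over every signal space.

\subsection{Dependence on the signal space}

System \eqref{cex} is $\pi$-flat over $\Sig$ but, by Corollary~\ref{cor:all}, not
over $\Ab$. It shows where the proof of \cite[Thm.~1]{ACLM} fails. There, the
splitting lemma is used to produce a right inverse of $F$. That lemma gives a
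section of the map $F\colon\Sig^{n+m}\to F\Sig^{n+m}$, but the section need not
be a matrix over $\Ob$. For \eqref{cex} it involves
$\sum_{j\geq0}\partial^j\delta^j$, which has unbounded order in $\partial$.

In this example $B=\binom10$ is hyper-regular, $y=x_1$ does not involve $u$, and
$G=(0,\,1-\partial\delta)$ is not hyper-regular. Thus \cite[Thm.~2]{ACLM} needs
the same correction.

\section{Conclusion}

For systems of full row rank, freeness and hyper-regularity both mean that $F$
can be completed to a unimodular matrix. The signal spaces over which
$\pi$-flatness always means the same are exactly the rich ones. The space $\Sig$
is not rich, while its enlargement $\Ab$ is. The correction does not affect the
construction of $\pi$-flat outputs from a hyper-regular matrix in \cite{ACLM}, or
their use for motion planning in $\Sig$. It changes the meaning of a failed
hyper-regularity test, which excludes $\pi$-flatness over $\Ab$ but not
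necessarily over $\Sig$.

\appendix
\section{Solution of a Scalar Equation by Steps}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Let $a\in\Op$ with $\pdeg a\geq1$. We need $f\in\Ac$ with $af=0$ and $\pi f\neq0$
for all $\pi\in\Sigma$. After removing a left factor $\delta^s$, we may write
\[
a=\sum_{j=0}^r\delta^jL_j,\qquad L_j\in K[\partial],\quad L_0\neq0,\quad L_r\neq0.
\]
Let $I_k=\,]k\tau,(k+1)\tau[$. An element of $\Ac$ is the same as a family of
pieces, one on each $I_k$, each smooth outside a finite set. The equation $af=0$
on $I_k$, which we call $(E_k)$, involves only the pieces on $I_{k-r},\dots,I_k$.
Given the other pieces, it is an ordinary differential equation for the last
one, with operator $L_0$, or for the first one, with operator $L_r$. In either
form it can be solved. Indeed, after removing the finitely many poles of the
coefficients, zeros of the leading coefficient and singularities of the
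right-hand side, we have a regular linear equation on each remaining interval.

\smallskip
\emph{Case 1: $\pdeg L_0\geq1$.} Take $f=0$ for $t<0$, take a non-zero solution
of $L_0f=0$ on $I_0$, and solve $(E_1),(E_2),\dots$ in turn for their last
pieces. Then $af=0$ and $0\neq f\in\Sig$, so no $\pi\in\Sigma$ annihilates $f$.

\smallskip
\emph{Case 2: $L_0\in K$.} Here $r\geq1$. Dividing on the left by $L_0$, we may
assume that $a=1-b\delta$ with $b\in\Op$. Let $\varphi\in\Sig$ be a sum of
infinitely many non-zero smooth bumps whose supports are disjoint compact
subintervals of $I_0$ accumulating only at $\tau$. Then
\begin{equation}\label{bump}
L\varphi\neq0\qquad\text{for every non-zero }L\in K[\partial].
\end{equation}
To see this, note that $L$ is regular on some $]\tau-\varepsilon,\tau[$. There
$\varphi$ is smooth and vanishes on a subinterval but not identically, so
$L\varphi=0$ would contradict the uniqueness of solutions.

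Let $g=\sum_{j\geq0}(b\delta)^j\varphi$. By \eqref{neumann} we have $ag=\varphi$,
so $g$ satisfies $(E_k)$ for all $k\geq1$. Keep its pieces on the $I_k$ with
$k\geq1-r$, and solve $(E_0),(E_{-1}),\dots$ in turn for their first pieces. This
gives $f\in\Ac$ with $af=0$ and $f=g$ for $t>0$.

Suppose that $\pi f=0$ with $\pi\in\Sigma$. Then $\pi g$ vanishes for large $t$.
In the ring of skew formal power series in $\delta$ over $K[\partial]$, write
\[
c=\pi\sum_{j\geq0}(b\delta)^j=\sum_{k\geq0}\delta^kC_k,\qquad C_k\in K[\partial].
\]
Then $ca=\pi$ and $\pi g=\sum_k\delta^kC_k\varphi$. The $k$-th term of the last
sum vanishes outside $I_k$. So for large $k$ we have $C_k\varphi=0$, and $C_k=0$
by \eqref{bump}. Hence $c$ is a non-zero element of $\Op$, and
$0=\pdeg\pi=\pdeg c+\pdeg a\geq1$, a contradiction.
\end{proof}

\end{document}
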